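# Selective Republishing: Tight Worst-Case Limits on Retrieval Bias from Near-Duplicate Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic bias injection steers retrieval-augmented generation (RAG) with truthful but one-sided passages. Wu and Saxena measure the damage by projecting the retrieved embeddings onto a stance axis. We ask how small *any* retriever can make the expected shift in this projection. Our attacker knows the corpus and adds up to $m$ passages, each within distance $\delta$ of a benign one. The retriever may randomize, repeat passages, and give up $\eta$ in relevance, where $\delta\le\eta\le 1/16$.

If the axis is known to lie in an ellipsoid with semi-axes $a_1\ge\dots\ge a_d$, the optimal worst-case bias is

$$\Theta\Big(\frac{\delta}{\eta}\sqrt{a_1^2+\dots+a_L^2}\Big),\qquad L=\min\{d,\ 1+\lfloor\log_2 m\rfloor,\ \lceil\eta/\delta\rceil\}.$$

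The upper bound holds for corpora of every size. The lower bound assumes that the candidate axes are orthogonal to the query and leave one further dimension free. For an arbitrary compact set of such axes, we determine the optimum within a factor $O(\log 2L)$. We also show that, for $m\ge2$, defining the axis as the clean corpus's leading principal component is no better in the worst case than knowing nothing about it, up to constants.

## I. Introduction

A RAG system that ingests the open web lets outsiders influence what its language model reads. Wu and Saxena [1] show that true statements suffice for this. They introduce the *polarization score* (PS), the projection of an embedding onto an axis found by principal component analysis (PCA), and define bias as the change in PS caused by an attack. Their filter, BiasDef, reduces this change substantially in experiments.

**What remains unknown.** The theorems in [1] concern classification error in a two-class mixture with a given axis. They do not bound the bias itself. The authors also argue that the attacker faces a tension, since passages that resemble benign ones should cause little bias. How far can a defender enforce this tension?

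**Our approach.** We study the attacker whose passages resemble benign ones most closely. It *republishes* selected passages with small edits. Against ordinary top-$k$ retrieval, $k$ such copies can fill the context however small the edits are. A defender can resist by accepting slightly less relevant passages. Write $t=\delta/\eta$ for the ratio of edit size to relevance loss. Table I lists special cases of the optimal trade-off.

*Table I. Optimal worst-case expected bias in the model of Sec. III, under condition (O).*

| Knowledge of the axis | Semi-axes | Bias, up to constants |
|---|---|---|
| Exact | $1$ | $t$ |
| An estimate with error $\varepsilon$ | $1,\varepsilon,\dots,\varepsilon$ | $t+\varepsilon t\sqrt L$ |
| Decaying spectrum | $a_j=j^{-1/2}$ | $t\sqrt{\log 2L}$ |
| None | $1,\dots,1$ | $\min\{t\sqrt d,\ t\sqrt{\log 2m},\ \sqrt t\}$ |

**Contributions.** In this model we prove the following.

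- We give a lower bound against all retrievers (Theorem 1). In the attack, every injected passage has exactly the PS of the passage it copies.
- We show that the "no knowledge" bound persists when the axis is the clean corpus's leading principal component, even with a factor-two eigengap (Theorem 2).
- We give a retriever that matches Theorem 1 up to an absolute constant. It needs no benign majority and no distributional assumption (Theorem 3).
- We extend both bounds to arbitrary compact sets of axes, with a gap at most doubly logarithmic in $m$ (Theorem 4).

## II. Background and Related Work

### A. Defenses for RAG

Topic-FlipRAG [2] manipulates opinions by editing documents, which motivates our edit model. Certified defenses such as RobustRAG [3] and PRA-RAG [4] assume a bound on the number of poisoned passages in the retrieved list. Our attacker may supply the entire top of the ranking. Pathak and Sharma [5] study a limit of defenses that act at admission time, whereas we allow any computation at query time. The BRRA defense [6] perturbs the query with noise, and our retriever shares that idea.

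### B. Stable Selection

**Soft-max trade-offs.** The closest quantitative result is due to Epasto, Mahdian, Mirrokni and Zampetakis [7]. For $N$ fixed options and loss $\eta$, the best Lipschitz constant from scores in $\ell_\infty$ to probabilities in $\ell_1$ is $\Theta(\log N/\eta)$. This gives bias $O(t\log N)$ when only the scores change, and it does not cover insertions. For PS along unit axes, we allow insertions and obtain $O(\min\{t\sqrt{\log 2m},\sqrt t\})$, with no dependence on $N$.

**Clones and Steiner points.** Clone-robust weightings [8, 9] limit the influence of near-duplicates but impose no relevance requirement. The Steiner point selects a point of a convex body with the optimal Lipschitz order $\sqrt d$ [10]. Its level-set and functional versions are used in convex body chasing [11, 12]. One branch of our retriever averages Steiner points of level sets. The new step is an analysis in which only the copied passages contribute.

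**Other borrowed ideas.** Our lower bound uses Assouad's hypercube method [13]. Our upper bound uses Gaussian smoothing of a maximum [14] and the standard square-root stability of strongly concave maximization. Splitting an ellipsoid into long and short axes follows work on private query release [15].

## III. Threat Model and Defense Goals

### A. Retrievers and Stance Axes

The query $q$ and all passages are unit vectors in $\mathbb R^D$. A corpus $S$ is a finite nonempty multiset of passages, and $S+A$ denotes multiset sum. Relevance is $r(x)=\langle q,x\rangle$, and $r^*(S)$ is its maximum on $S$.

A *retriever* maps $S$ to a random list of $k$ members of $S$, with repeats allowed. Let $f(S)$ be the expected average of that list.

**Definition 1 (Relevance).** A retriever is *$\eta$-relevant* if $r(f(S))\ge r^*(S)-\eta$ for every $S$.

The PS of $x$ along $u$ is $\langle u,x\rangle$. In [1], the attacker derives its axis from its own anchor passages, so the defender need not know it. We give the defender a compact set $U$ of candidate axes in a $d$-dimensional subspace $V$. Candidates need not be unit vectors, so some directions can count for less than others. The main case is an ellipsoid

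$$U_a=\Big\{\sum_{j=1}^d a_jc_je_j:\ |c|\le1\Big\},$$

where $e_1,\dots,e_d$ is an orthonormal basis of $V$ and $a_1\ge\dots\ge a_d>0$.

Only the lower bounds use the following condition, which lets stance and relevance vary independently.

**(O)** The query $q$ is orthogonal to $V$, and some unit vector $p$ is orthogonal to both.

### B. Threat Model

**Capability of adversary.** An *$(m,\delta)$-injection* into $S$ is a multiset $A$ of at most $m$ passages. Each $x\in A$ lies within distance $\delta$ of a *parent* $\pi(x)\in S$. As in [1], the attacker can only add passages. Unlike in [1], it may read the corpus.

**Definition 2 (Optimal Bias).** The optimal worst-case bias is

$$B^*(U)=\inf_{\eta\text{-relevant retrievers}}\ \sup_{S,\,A,\,u\in U}\big|\langle u,f(S+A)-f(S)\rangle\big|,$$

where $A$ ranges over $(m,\delta)$-injections into $S$. The inner product is the expectation of $B_{\rm retrieval}$ from [1, Definition 1].

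Throughout, $0<\delta\le\eta\le1/16$ and $m\ge1$. We put

$$t=\frac\delta\eta,\qquad L=\min\{d,\ 1+\lfloor\log_2m\rfloor,\ \lceil1/t\rceil\},\qquad \alpha=\sqrt{a_1^2+\dots+a_L^2}.$$

Note that $Lt\le2$.

## IV. The Selective Republishing Attack

### A. Workflow

The hard corpora discuss up to $L$ binary sub-questions, with one passage for most combinations of answers. Each sub-question contributes a small amount to relevance. The attack has three steps.

1. Choose one sub-question.
2. Copy the passages that take one side of it.
3. Change the relevance of the copies slightly, leaving their components in $V$ untouched.

A retriever can afford to ignore one small relevance signal. It cannot ignore them all, because together they exceed $\eta$. It must therefore be sensitive to some sub-question, and the attacker chooses that one.

### B. Limits on Every Defense

**Theorem 1 (Lower Bound).** *Under (O), $B^*(U_a)\ge t\alpha/960$. This holds even if each injected passage must have the same PS as its parent along every axis in $V$.*

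BiasDef computes its axis by PCA on the candidate pool. One might hope that this recovers the known-axis rate $t$ whenever the true axis is a well-separated principal component of the benign passages. It does not, because the attacker can also use copies to hide that component.

**Theorem 2 (A PCA Axis Does Not Help).** *Let $D=d+2$ and $m\ge2$. For every $\eta$-relevant retriever, there are a corpus $C$ and an $(m,\delta)$-injection into it such that:*

*(a) the largest covariance eigenvalue of $C$ is at least twice the second;*

*(b) the bias along the leading principal component of $C$ is $\Omega(t\sqrt L)$.*

The implied constant is absolute. All proofs are in the Appendix.

**Remark 1 (Distinct passages).** Suppose a retriever must return $k$ distinct corpus entries, and its relevance is compared with the mean of the top $k$. Repeating every passage of our constructions $k$ times gives both theorems with $\lfloor m/k\rfloor$ in place of $m$, whenever that number meets their hypotheses.

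## V. An Optimal Defense

### A. Algorithmic Design

The retriever fills each of its $k$ slots independently.

**Algorithm 1.** Draw independent standard Gaussians $g_1,\dots,g_d$.

*Window rule, used if $L<\lceil1/t\rceil$:*

1. Put $G=\sum_{j\le d}a_jg_je_j$, and draw $b$ uniformly from $[r^*(S)-\eta,\ r^*(S)]$.
2. Among passages of relevance at least $b$, return one that maximizes $\langle G,x\rangle$.

*Regularized rule, used if $L=\lceil1/t\rceil$:*

1. Put $G_L=\sum_{j\le L}a_jg_je_j$.
2. Find the maximizer $\hat x$ over $\operatorname{conv}S$ of
$$Q(x)=\frac{3r(x)}{\eta}+\frac{\langle G_L,x\rangle}{\alpha}-\frac{|x|^2}{2}.$$
3. Write $\hat x$ as a convex combination of passages, and sample one with those weights.

The first rule takes a linear scan. The second solves a convex quadratic program.

### B. Theoretical Performance Guarantee

**Theorem 3 (Matching Upper Bound).** *Algorithm 1 is $\eta$-relevant. For every corpus, every $(m,\delta)$-injection and every $u\in U_a$, its bias is at most $11\,t\alpha$. Hence, under (O),*

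$$\frac{t\alpha}{960}\le B^*(U_a)\le11\,t\alpha .$$

For a general set $U$, the semi-axes are replaced by the Kolmogorov widths

$$w_j=\min_{F\subseteq V,\ \dim F<j}\ \max_{u\in U}\operatorname{dist}(u,F),$$

where $F$ ranges over linear subspaces.

**Theorem 4 (Arbitrary Candidate Axes).** *Let $U\subseteq V$ be compact and nonempty, and put $\Gamma=\max_{j\le L}\sqrt j\,w_j$. Under (O),*

$$\frac{t\Gamma}{480}\le B^*(U)\le16\,t\Gamma\log_2(2L).$$

**Summary.** Against the best retriever, doubling the number of copies gives the attacker access to one more uncertain direction. The contributions of these directions add in squares. The gain stops after about $\eta/\delta$ directions, so even unlimited republishing in unlimited dimension causes bias only $O(\sqrt{\delta/\eta})$ along unit axes.

## VI. Discussion and Future Work

**Randomness.** Theorem 3 controls expected PS. The realized average of $k$ independent slots has standard deviation at most $a_1/\sqrt k$. Some randomness is necessary for the bias to vanish with $\delta$. Lemma 1 below, with $K=1$ and $s(y)=ye_1/2$, produces a nonzero change in the fraction of slots on one side. For a deterministic retriever this change is at least $1/k$, giving bias at least $a_1/k$ for every $\delta>0$.

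**Response bias.** Our guarantee does not transfer to every Lipschitz generator. A ball of radius $1/2$ in $\mathbb R^L$ contains $2^L$ points at mutual distance at least $1/4$, by volume comparison. Use them as the values of $s$ in Lemma 1, with $K=L$ and $n_j=\lceil1/(Lt)\rceil$. The function $\frac14\mathbf 1[y_j=1]$ is then 1-Lipschitz on the passages, and its expected average shifts by at least $tL/640$. This is a geometric form of the lower bound in [7].

**Scope.** The lower bounds use worst-case embeddings and an attacker who knows them. We do not claim that a particular encoder realizes these corpora, and we report no experiments. For $\delta>\eta$, Theorem 1 at $t=1$ already gives bias $\Omega(a_1)$, matching the trivial bound $2a_1$. Protection against such edits therefore needs further assumptions, such as the statistical ones in [1]. The exact order for non-ellipsoidal $U$ remains open.

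## VII. Conclusion

For near-duplicate injection and ellipsoidal uncertainty about a stance axis orthogonal to the query, we have determined the optimal worst-case retrieval bias up to constants. It depends on the edit size, the relevance given up, and the first $L$ semi-axes. The size of the benign corpus plays no role.

## Ethics Considerations

The attacks are mathematical constructions and come with a defense. No deployed system or personal data was involved.

## Appendix: Proof of Theorems

The *retrieved passage* means the content of a uniformly random slot. We write $\|X\|_2=(\mathbb EX^2)^{1/2}$, and we use $\lceil x\rceil\le2x$ for $x\ge1/2$.

### The hard corpora

Assume (O). Fix the following data:

- an integer $1\le K\le L$ and a set $Y\subseteq\{\pm1\}^K$ containing at least $8/9$ of the cube;
- an injective map $s:Y\to V$ with $|s(y)|\le1/2$;
- positive integers $n_1,\dots,n_K$ with sum $n\ge1/t$.

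Put $h_j=4\eta n_j/n$. For $v\in\prod_j[0,2h_j]$, define

$$r_v(y)=\sum_{j:\,y_j=1}v_j+\sum_{j:\,y_j=-1}h_j\ \in[0,8\eta]\subseteq[0,\tfrac12],$$

$$z(y,\rho)=\rho q+s(y)+\sqrt{1-\rho^2-|s(y)|^2}\;p,\qquad S_v=\{z(y,r_v(y)):y\in Y\}.$$

The unit vector $z(y,\rho)$ has relevance $\rho$. We call $y$ its *label*. For $0\le\rho\le1/2$,

$$|\partial_\rho z|^2=1+\frac{\rho^2}{1-\rho^2-|s(y)|^2}\le\frac32.\tag{1}$$

**Lemma 1.** *Suppose a retriever is $\eta$-relevant on the corpora $S_v$. Then, for some $j$ and $v$, an $(m,\delta)$-injection into $S_v$ changes the probability of retrieving a label with $y_j=1$ by at least $1/(80n_j)$. Each injected passage has the form $z(y,\rho)$, where $y$ is its parent's label and $0\le\rho\le1/2$.*

*Proof.* **Step 1: Some coordinate is tracked.** For $\sigma\in\{\pm1\}^K$, let $P_\sigma$ be the law of the retrieved label when $v_j=(1+\sigma_j)h_j$ for all $j$. If $\sigma\in Y$, the most relevant label is $\sigma$, and label $y$ loses $\sum_{j:y_j\ne\sigma_j}h_j$. Hence

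$$\sum_j\frac{n_j}{n}P_\sigma(y_j\ne\sigma_j)\le\frac14 .$$

For $\sigma\notin Y$, the left side is at most 1. Its average over all $\sigma$ is thus at most $1/4+1/9<3/8$. So for some $j$, the average of $P_\sigma(y_j\ne\sigma_j)$ is at most $3/8$.

Pair the vectors $\sigma$ that differ only in coordinate $j$. Some pair $\sigma^+,\sigma^-$, with $\sigma_j^\pm=\pm1$, satisfies

$$P_{\sigma^+}(y_j=1)-P_{\sigma^-}(y_j=1)\ge\tfrac14 .$$

**Step 2: Connect the pair by injections.** Move $v_j$ from $0$ to $2h_j$ in $10n_j$ equal steps. Each has length $0.8\eta/n\le0.8\delta$. A step moves only the passages with $y_j=1$. There are at most $2^{K-1}\le m$ of these, and by (1) each moves by less than $\delta$.

For consecutive $v,v'$, the set $S_v\cup S_{v'}$ therefore arises from each of $S_v$ and $S_{v'}$ by an $(m,\delta)$-injection. The two endpoints are linked by $20n_j$ such injections. By the triangle inequality, one of them changes the probability by at least $1/(80n_j)$. ∎

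**Lemma 2.** *Let $K$ and $n_j$ be as above. Suppose $u_1,\dots,u_K\in U$ and $x_1,\dots,x_K\in V$ satisfy $\langle u_j,x_j\rangle>0$, $\langle u_j,x_i\rangle=0$ for $i\ne j$, and $\sum_j|x_j|^2\le1$. Then*

$$B^*(U)\ge\min_j\frac{\langle u_j,x_j\rangle}{240\,n_j}.$$

*Proof.* For uniform $y$, we have $\mathbb E|\sum_jy_jx_j|^2\le1$. By Markov's inequality, $Y=\{y:|\sum_jy_jx_j|\le3\}$ contains at least $8/9$ of the cube. Put $s(y)=\frac16\sum_jy_jx_j$, which is injective because the $x_j$ are linearly independent.

A passage labeled $y$ has PS $y_j\langle u_j,x_j\rangle/6$ along $u_j$. The bias is therefore $\langle u_j,x_j\rangle/3$ times the probability change in Lemma 1. ∎

### Proof of Theorem 1

Let $1,\dots,K$ be the indices $j\le L$ with $a_j^2\ge\alpha^2/(2L)$. The other indices contribute at most $\alpha^2/2$, so $\sum_{j\le K}a_j^2\ge\alpha^2/2$. Take

$$u_j=a_je_j,\qquad x_j=\frac{a_je_j}{\alpha},\qquad n_j=\Big\lceil\frac{2a_j^2}{t\alpha^2}\Big\rceil .$$

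Then $\sum_j|x_j|^2\le1$ and $\sum_jn_j\ge1/t$. The quantity inside the ceiling is at least $1/(Lt)\ge1/2$, so $n_j\le4a_j^2/(t\alpha^2)$. Since $\langle u_j,x_j\rangle=a_j^2/\alpha$, Lemma 2 gives $t\alpha/960$. Each injected passage shares its parent's label, and hence its component in $V$. ∎

### Proof of Theorem 2

Choose $V$ and $p$ satisfying (O). Let $K$ be the largest integer in $[1,L]$ such that $K=1$ or $433K4^K\le m$. Since $L\le1+\log_2m$, we have $K=\Omega(L)$. Take

$$Y=\{\pm1\}^K,\qquad s(y)=\frac{1}{6\sqrt K}\sum_jy_je_j,\qquad n_j=\Big\lceil\frac1{Kt}\Big\rceil\le\frac2{Kt}.$$

**Step 1: Pad the corpora.** Let a bar denote the isometry that negates $q$ and $p$ and fixes $V$. It preserves labels. Put $Z=\{z(y,0):y\in Y\}$ and $\kappa=432K2^K$. Define

$$T(S)=S+\bar S+(\kappa+1\text{ copies of }Z).$$

Form a second retriever that runs the given one on $T(S)$, then replaces each output by the most relevant member of $S$ with the same label. In $T(S_v)$, the padding has nonpositive relevance, while $S_v$ has nonnegative relevance. So the second retriever is $\eta$-relevant on each $S_v$. Lemma 1 gives $j$, $S=S_v$ and $A$ with

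$$|\langle e_j,f(T(S+A))-f(T(S))\rangle|\ge\frac1{3\sqrt K}\cdot\frac{Kt}{160}=\frac{t\sqrt K}{480}.\tag{2}$$

**Step 2: Choose the clean corpus.** Pick $z^+,z^-\in Z$ whose labels differ only in coordinate $j$. Put

$$C=S+\bar S+Z+(\kappa\text{ copies each of }z^+\text{ and }z^-).$$

Both corpora in (2) arise from $C$ by adding exact copies of members of $Z$, and possibly $A+\bar A$. This adds at most $2^K\kappa+2^K\le433K4^K$ passages. When $K=1$, it adds at most two, since all copies of $Z$ are already present. Both additions are therefore $(m,\delta)$-injections. By (2), one of them has bias at least $t\sqrt K/960$ along $e_j$.

**Step 3: Compute the principal component.** The $e_j$-coordinate sums to zero over $C$. So does its product with every other coordinate:

- For the other coordinates in $V$, this follows from the symmetry of the cube and of the pair $z^\pm$.
- For $q$ and $p$, the contributions of $S$ and $\bar S$ cancel, and these coordinates are constant on $Z$.

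Thus $e_j$ is an eigenvector of the unnormalized covariance matrix. Its eigenvalue is at least $2\kappa/(36K)=24\cdot2^K$.

For a unit vector $w\perp e_j$, the unnormalized variance is at most $\sum_{x\in C}\langle w,x-z^+\rangle^2$. The $2\kappa$ extra copies contribute zero, and the remaining $3\cdot2^K$ passages contribute at most 4 each. Every other eigenvalue is therefore at most $12\cdot2^K$. ∎

### Proof of Theorem 3

Write $S'=S+A$ and $u=\sum_ja_jc_je_j$ with $|c|\le1$. Let $x^*$ be a most relevant passage of $S$, and put $r^*=r(x^*)$. We use Gaussian integration by parts, $\mathbb E[g_j\Phi(g)]=\mathbb E[\partial_j\Phi(g)]$, valid for Lipschitz $\Phi$. If $L<d$, then $a_{L+1}\le\alpha/\sqrt L$.

**(a) The window rule.** Relevance holds by construction. Here either $L=d$ or $m<2^L$.

**Step 1: A Gaussian maximum.** For any $m$ vectors $v_i$ of norm at most 1, we claim that

$$\big\|\max_i|\langle G,v_i\rangle|\big\|_2\le4\alpha.\tag{3}$$

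The part $G_L$ contributes at most $(\mathbb E|G_L|^2)^{1/2}=\alpha$, which settles the case $L=d$. Otherwise, note that centered Gaussians $\xi_i$ of variance at most 1 satisfy $\mathbb Ee^{\xi_i^2/4}\le\sqrt2$. Jensen's inequality gives

$$\mathbb E\max_i\xi_i^2\le4\ln(\sqrt2\,m)\le9L.$$

So $G-G_L$ contributes at most $3a_{L+1}\sqrt L\le3\alpha$, proving (3).

**Step 2: Express the bias through maxima.** For a nonempty finite set $T$, put $\phi(T)=\max_{x\in T}\langle G,x\rangle$. Almost everywhere, its derivative in $g_j$ is $a_j$ times the $e_j$-coordinate of any maximizer. The expected PS of the maximizer is therefore $\mathbb E[\langle c,g\rangle\phi(T)]$.

Write $T^b=\{x\in T:r(x)\ge b\}$. Since $0\le r^*(S')-r^*\le\delta$, the two threshold intervals overlap in an interval $I\subseteq(-\infty,r^*]$ of length between $\eta-\delta$ and $\eta$. Thresholds outside $I$ contribute at most $2t|u|\le2t\alpha$ to the bias. By Cauchy–Schwarz,

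$$|\langle u,f(S')-f(S)\rangle|\le2t\alpha+\|X\|_2,\qquad X=\frac1\eta\int_I\big(\phi(S'^b)-\phi(S^b)\big)\,db.\tag{4}$$

**Step 3: Only the parents matter.** Let $P=\pi(A)\cup\{x^*\}$, and put $H(b)=\phi(P^b)$ for $b\le r^*$. Define

$$M=\max_{x\in A}|\langle G,x-\pi(x)\rangle|,\qquad W=\max_{x\in P}|\langle G,x-x^*\rangle|.$$

If $x\in A^b$, then $\pi(x)\in P^{b-\delta}$, so $\langle G,x\rangle\le H(b-\delta)+M$. Also $\phi(S^b)\ge H(b)$, and $H$ is nonincreasing. Hence

$$0\le\phi(S'^b)-\phi(S^b)\le H(b-\delta)-H(b)+M.$$

The integral of $H(b-\delta)-H(b)$ over $I$ is a difference of two integrals of $H$, each over an interval of length $\delta$. All values of $H$ lie in $[\langle G,x^*\rangle,\ \langle G,x^*\rangle+W]$, so this difference is at most $\delta W$.

Thus $0\le X\le tW+M$. By (3), $\|W\|_2\le8\alpha$ and $\|M\|_2\le4\delta\alpha\le t\alpha$. Substituting in (4) gives $11\,t\alpha$.

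**(b) The regularized rule.** From $Q(\hat x)\ge Q(x^*)$ we get

$$\frac{3(r^*-r(\hat x))}{\eta}\le\frac{2|G_L|}{\alpha}+\frac12 .$$

The right side has mean at most $5/2$, which proves relevance.

Using the same Gaussians, let $\Phi,\Phi'$ be the maxima of $Q$ over $\operatorname{conv}S$ and $\operatorname{conv}S'$, attained at $\hat x$ and $\hat x'$. The second hull contains the first and lies within distance $\delta$ of it. On the unit ball, $Q$ has Lipschitz constant at most $3/\eta+|G_L|/\alpha+1$. Therefore

$$\Phi'\ge\Phi,\qquad\|\Phi'-\Phi\|_2\le3t+2\delta\le4t.$$

Split $u=u_{\le L}+u_{>L}$ by coordinates. For $j\le L$, we have $\partial_j\Phi=a_j\langle e_j,\hat x\rangle/\alpha$, and likewise for $\Phi'$. Integration by parts gives

$$|\langle u_{\le L},f(S')-f(S)\rangle|=\alpha\,\Big|\mathbb E\Big[\sum_{j\le L}c_jg_j\,(\Phi'-\Phi)\Big]\Big|\le4t\alpha .$$

Strong concavity gives $|\hat x'-\hat x|^2\le2(\Phi'-\Phi)$, so $|f(S')-f(S)|\le\sqrt{8t}$. Since $L\ge1/t$, we have $|u_{>L}|\le\alpha/\sqrt L\le\alpha\sqrt t$. The total bias is at most $(4+\sqrt8)\,t\alpha<7t\alpha$. ∎

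### Proof of Theorem 4

If $\Gamma=0$, then $U=\{0\}$ and there is nothing to prove.

**Lower bound.** Choose $K\le L$ with $\Gamma=\sqrt K\,w_K$. Choose $u_1,\dots,u_K\in U$ spanning a parallelepiped of maximum volume. This volume is positive because $w_K>0$.

By maximality, each $u_j$ is a farthest point of $U$ from the span of the others. Its distance from that span is therefore at least $w_K$. The dual basis in $\operatorname{span}(u_1,\dots,u_K)$ thus satisfies $|u_j^*|\le1/w_K$. Apply Lemma 2 with

$$x_j=\frac{w_Ku_j^*}{\sqrt K},\qquad n_j=\Big\lceil\frac1{Kt}\Big\rceil\le\frac2{Kt}.$$

This gives $B^*(U)\ge t\sqrt K\,w_K/480$.

**Upper bound.** Let $R=\lfloor\log_2L\rfloor$. For $0\le i\le R$, choose a subspace $F_i$ attaining $w_{2^i}$, and put $E_i=F_0+\dots+F_i$. Then $E_0=\{0\}$. Also put $E_{R+1}=V$.

The blocks $E_{i+1}\cap E_i^\perp$, for $0\le i\le R$, decompose $V$ orthogonally. For $i<R$, block $i$ has dimension less than $2^{i+1}$. The component of any $u\in U$ in block $i$ has norm at most $\operatorname{dist}(u,F_i)\le\Gamma2^{-i/2}$.

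Hence $U$ lies in the ellipsoid whose semi-axes on block $i$ equal $\sqrt{R+1}\,\Gamma2^{-i/2}$. The sum of its $L$ largest squared semi-axes is at most

$$(R+1)\Gamma^2\,(2R+L2^{-R})\le2(R+1)^2\Gamma^2 .$$

Theorem 3 now gives $B^*(U)\le11\sqrt2\,(R+1)\,t\Gamma\le16\,t\Gamma\log_2(2L)$. ∎
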